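\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\spand}{\circledast}
\newcommand{\true}{\mathsf{true}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\Tile}{\mathsf{Tile}}
\newcommand{\Clash}{\mathsf{Clash}}
\newcommand{\Pass}{\mathsf{Pass}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\NEXP}{\textup{NEXPTIME}}
\newcommand{\NNEXP}{\textup{2-NEXPTIME}}

\title{On Depth-One Spatial Conjunction in Two-Variable Logic:\\
Undecidability, Elimination, and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

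\begin{document}
\maketitle

\begin{abstract}
Kuncak and Rinard eliminated the spatial conjunction of depth-one formulas
from first-order logic with counting, and concluded that such conjunctions
can be added to two-variable logic with counting, $C^2$, without losing
decidability. We show that this conclusion fails when the conjunction has two
free variables, and we prove what holds in its place.

We consider depth-one formulas over unary and binary predicates, with
arbitrarily nested spatial conjunction, spatial implication and second-order
quantification. A decidable condition, tameness, holds exactly when such a
formula in two free variables is equivalent to a depth-one formula of $C^2$.
For local formulas, which ignore objects not adjacent to their arguments, we
prove a dichotomy. Adding the formula and its renamed copies to $C^2$ adds no
expressive power if the formula is tame, and makes the logic undecidable
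otherwise.

With all tame formulas added, satisfiability and finite satisfiability are
\NNEXP-complete. The lower bound needs only one negated spatial conjunction
with one free variable.
\end{abstract}

\paragraph{Keywords:} Spatial Conjunction, Role Logic, Records, Two-Variable
Logic with Counting, Decidability, Complexity

\tableofcontents

\section{Introduction}

Kuncak and Rinard \cite{KR} describe records by formulas of role logic
\cite{KRrole}, whose fragment $\mathrm{RL}^2$ is a variable-free form of
$C^2$. They concatenate records with the spatial conjunction $\spand$ of
separation logic \cite{IO}. Their main theorem removes $\spand$ from
$F_1\spand F_2$ whenever $F_1$ and $F_2$ have no nested counting quantifiers.
From it they infer that $C^2$ and $\mathrm{RL}^2$ stay decidable when such
conjunctions are allowed. A second paper \cite{KRsol} extends this claim to
second-order quantifiers applied to depth-one formulas, and proves
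undecidability at depth two. Neither paper gives complexity bounds.

\paragraph{A third variable.}
The elimination theorem is true, but the inference from it has a gap.
Elimination produces formulas that count objects $z$ according to their
relation to \emph{all} the free variables. If the free variables are $x$ and
$y$, the result has three variables. We show that the third variable cannot
in general be avoided, and that the logic of \cite{KR} is undecidable.
Quantifier depth is therefore not what separates the decidable from the
undecidable. The application to $C^2$ requires a stronger elimination
theorem, one that says when the result can be written with two variables.

\paragraph{Contributions.}
We call a depth-one formula with spatial connectives a \emph{block}.
Predicates are unary or binary throughout. All results hold both for finite
structures, which are the setting of \cite{KR}, and for arbitrary structures.
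\begin{enumerate}
\item We show that two depth-one spatial conjunctions make two-variable logic
undecidable, even without counting and equality (Theorem~\ref{thm:undec}).
\item We eliminate nested spatial conjunction, spatial implication and
second-order quantification from blocks, with counting thresholds that are
only exponential (Theorem~\ref{thm:elim}).
\item We characterize the blocks in two free variables that are equivalent to
depth-one formulas of $C^2$. We call them \emph{tame}, and show that tameness
is decidable (Theorem~\ref{thm:tame}). Every block with one free variable is
tame, so the records of \cite{KR} that describe a single object are safe.
\item For \emph{local} blocks, which depend only on their arguments and the
neighbors of their arguments, we show that tameness is the exact condition
for decidability, provided that predicates may be renamed
(Theorem~\ref{thm:dich}).
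\item We show that $C^2$ with all tame blocks is \NNEXP-complete, and that one
negated spatial conjunction with one free variable suffices for hardness
(Theorem~\ref{thm:compl}). If all spatial connectives occur positively and
have one free variable, the complexity is that of $C^2$
(Proposition~\ref{prop:pos}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:logic} defines blocks, and Section~\ref{sec:two} gives the
counterexample. Section~\ref{sec:elim} contains the elimination theorems,
Section~\ref{sec:dich} the dichotomy, and Section~\ref{sec:compl} the
complexity bounds. Section~\ref{sec:remarks} discusses positive occurrences
and non-local blocks. Sections~\ref{sec:related} and~\ref{sec:concl} review
related work and conclude. Proofs not given in the text are in the Appendix.

\section{Two-Variable Logic with Spatial Connectives}
\label{sec:logic}

A language $L=\cala\cup\calf$ consists of finitely many unary predicates
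$\cala$ and binary predicates $\calf$. A structure $e$ has a nonempty domain
and gives each predicate $P$ a value $eP\bar d\in\{0,1\}$ on each tuple
$\bar d$. The logic $C^2$ has equality, the variables $x,y$, and the
quantifiers $\exists^{\geq k}$, with $k$ written in binary. It is decidable
\cite{GOR,PST}, and its satisfiability and finite satisfiability problems are
\NEXP-complete \cite{PH05}.

The formula $F_1\spand F_2$ holds in $e$ if the tuples of all relations of
$e$, unary as well as binary, can be divided between two structures that
satisfy $F_1$ and $F_2$. The domain and the values of the variables stay the
same. We treat $\spand$ as one instance of a general construct.

\begin{definition}[Spatial Connective]
A \emph{spatial connective} $\circ_R$ is given by a set
$R_P\subseteq\{0,1\}^3$ for each predicate $P$. Each $R_P$ must be
\emph{total}: both $0$ and $1$ occur as first components. The formula
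$F_1\circ_R F_2$ holds in $e$ at $\bar a$ if there are structures $e_1,e_2$ on
the same domain such that $F_i$ holds in $e_i$ at $\bar a$ for $i=1,2$, and
\[
 (eP\bar d,\ e_1P\bar d,\ e_2P\bar d)\in R_P
 \qquad\text{for all $P$ and $\bar d$.}
\]
\end{definition}

By totality, predicates that do not occur in a formula have no effect on its
truth, and we need not specify $R_P$ for them.

\begin{example}
The choice $R_P=\{000,110,101\}$ for all $P$ gives $\spand$. The choice
$R_P=\{000,111\}$ exempts $P$ from splitting. With $R_P=\{000,101,011\}$ for
all $P$, the formula $\lnot(F_1\circ_R\lnot F_2)$ is the spatial implication
from $F_1$ to $F_2$. The second-order formula $\exists P.F$ is
$F\circ_R\true$, where $R_P=\{0,1\}^3$ and $R_Q=\{000,111\}$ for $Q\neq P$.
\end{example}

\begin{definition}[Block]
A \emph{block} in the variables $\bar x=x_1,\ldots,x_n$ is built by boolean and
spatial connectives from atomic formulas in $\bar x$ and from formulas
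$\exists^{\geq k}z.\,\theta(\bar x,z)$ with $\theta$ a boolean combination of
atoms. A block in $x,y$ is a \emph{two-variable block} if each of its
quantified subformulas has at most one free variable.
\end{definition}

In a two-variable block we can rename each bound $z$ to $x$ or $y$. We keep
the letter $z$ for readability.

A \emph{copy} of a block in $x,y$ is obtained by renaming its predicates
injectively, and possibly exchanging $x$ and $y$. For a set $\cals$ of such
blocks, $C^2[\cals]$ is $C^2$ with the copies of members of $\cals$ as
additional atomic formulas. The logic of \cite[Section~7]{KR} is obtained
when $\cals$ consists of the two-variable blocks whose only spatial connective
is $\spand$.

\section{Spatial Conjunction with Two Free Variables}
\label{sec:two}

\begin{example}\label{ex:sep}
Consider the two-variable block
\[
 \Sep_{f,g}(x,y)\ \equiv\
 (\exists z.\,f(x,z)\land A(z))\ \spand\ (\exists z.\,g(y,z)\land A(z)).
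\]
It holds at $(a,b)$ iff there are \emph{distinct} $c,d\in A$ with $f(a,c)$ and
$g(b,d)$. The witnesses must differ because a fact $A(c)$ goes to only one
part. Conversely, if they differ, we put $A(c)$ and $f(a,c)$ in the first part
and everything else in the second. In the notation of \cite{KR}, this block is
\[
 (\mathsf{card}^{\geq1}(f\land A))'\ \spand\ \mathsf{card}^{\geq1}(g\land A),
\]
which has no nested occurrences of $\mathsf{card}$.
\end{example}

The negation of $\Sep_{f,g}$ states that fields of two objects are aliased,
and this is enough to build a grid. A domino system is a finite set of tiles
with a horizontal and a vertical matching relation. It is undecidable whether
a domino system tiles $\mathbb Z^2$, or equivalently $\mathbb N^2$
\cite{Berger}. It is also undecidable whether it tiles some finite torus
\cite{GK,BGG}. Let $\Tile$ be the two-variable sentence saying that each
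element carries exactly one tile, that $h$-edges respect the horizontal
relation, and that $v$-edges respect the vertical one.

\begin{theorem}\label{thm:undec}
Satisfiability and finite satisfiability are undecidable for two-variable
sentences without counting and equality that contain two occurrences of
$\spand$, each joining formulas of quantifier depth one.
\end{theorem}

\begin{proof}
Take the conjunction of $\Tile$ and
\begin{align*}
 &\forall x.\ A(x)\land(\exists y.\,h(x,y))\land(\exists y.\,v(x,y))
    \land(\exists y.\,g(x,y)),\\
 &\forall x\forall y.\ (h(x,y)\Rightarrow\lnot\Sep_{g,v}(x,y))\land
    (v(x,y)\Rightarrow\lnot\Sep_{g,h}(x,y)).
\end{align*}
In a model, choose for each $a$ successors $H(a),V(a),G(a)$ along $h,v,g$.
Example~\ref{ex:sep} gives $VH=G=HV$. For any element $o$, the tiles of the
elements $H^iV^j(o)$ then tile $\mathbb N^2$. If the model is finite, there is
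$n\geq1$ with $H^{2n}=H^n$ and $V^{2n}=V^n$, and the tiles of
$H^{n+i}V^{n+j}(o)$ tile the $n\times n$ torus. Conversely, a tiled plane or
torus is a model when $h,v,g$ are the translations by $(1,0),(0,1),(1,1)$ and
$A$ holds everywhere.
\end{proof}

Theorem~\ref{thm:undec} refutes the decidability claim of
\cite[Section~7]{KR}, which is repeated as Fact~5 of \cite{KRsol}. It also
refutes Proposition~7 of \cite{KRsol} on second-order quantifiers. Indeed,
when $A$ holds everywhere, $\Sep_{f,g}$ is equivalent to
\[
 \exists P.\ (\exists z.\,f(x,z)\land P(z))\land
             (\exists z.\,g(y,z)\land\lnot P(z)).
\]

\section{Eliminating Spatial Connectives}
\label{sec:elim}

\paragraph{Approach.}
We first show that a block depends only on how many elements of each atomic
type there are, up to an exponential threshold. For two free variables these
numbers form matrices, with rows indexed by the relation to $x$ and columns
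by the relation to $y$. Depth-one formulas of $C^2$ see only the row and
column sums. We then determine which blocks have the same property.

\subsection{Atomic Types and Counting Stars}

Fix a tuple $\bar a=a_1,\ldots,a_n$ in a structure. Its \emph{kernel} lists the
truth values at $\bar a$ of all atoms in $\bar x$, including equalities. The
\emph{extension type} of an element $d$ outside $\bar a$ lists the values at
$z=d$ of the atoms $A(z)$, $f(z,z)$, $f(x_i,z)$ and $f(z,x_i)$. The number of
such lists is
\[
 T=2^{|\cala|+(2n+1)|\calf|}.
\]
Two cardinals \emph{agree up to $K$} if they are equal or both at least $K$.
Finite sums preserve this relation. Two structures with distinguished tuples
are \emph{$K$-equivalent} if the kernels are equal and, for each extension
type, the numbers of its elements agree up to $K$.

A $K$-equivalence class is defined by a \emph{counting star of threshold $K$}.
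This is the depth-one formula that states the kernel and says of each
extension type that it has exactly $j$ elements, for some $j<K$, or at least
$K$ elements. Deleting surplus elements shows that each class has a member
with at most $n+TK$ elements.

\begin{theorem}[Elimination]\label{thm:elim}
Let $\Phi$ be a block whose counts are at most $k$, where $k\geq1$, and whose
spatial connectives are nested to depth at most $h$. Put $K=kT^{2h}$. Then
$\Phi$ is invariant under $K$-equivalence, and is effectively equivalent to a
disjunction of counting stars of threshold $K$.
\end{theorem}

Eliminability for $\spand$ is the theorem of \cite{KR}, and the relation of
$\spand$ to the other connectives is studied in \cite{KRsol}. What we need is
the bound: for a block in $x,y$ over its own language, $K$ is at most
$2^{\mathrm{poly}(|\Phi|)}$, however negations and spatial connectives
alternate.

\subsection{Elimination within Two Variables}

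From now on blocks are in $x,y$, and $K$ is the number from
Theorem~\ref{thm:elim}.

The \emph{node type} of $d$ lists the values $A(d)$ and $f(d,d)$. For
$a\neq d$, the \emph{edge type} $\tp(a,d)$ lists the values $f(a,d)$ and
$f(d,a)$. Let $U$ and $E$ be the sets of node types and edge types. We write
$\bar s$ for the reverse of $s\in E$, and $0$ for the edge type with no edges.
Over a pair $a\neq b$, the extension type of $d$ is a triple $(u,s,t)$, where
$u$ is its node type, $s=\tp(a,d)$ and $t=\tp(b,d)$.

\begin{definition}[Tame Block]
Let $a\neq b$. A \emph{switch} at $(a,b)$ takes two elements
$d,d'\notin\{a,b\}$ of the same node type and exchanges $\tp(b,d)$ with
$\tp(b,d')$. A block is \emph{tame} if no switch at $(a,b)$ in a finite
structure changes its truth value at $(a,b)$.
\end{definition}

Fix a kernel with $x\neq y$. A \emph{matrix} is a function
$M:U\times E\times E\to\mathbb N$. Each matrix counts the extension types in
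some finite structure with this kernel. By Theorem~\ref{thm:elim}, it
determines a truth value $\Phi(M)$. The \emph{row sums} of $M$ are the numbers
$\sum_tM(u,s,t)$, and the \emph{column sums} are the numbers $\sum_sM(u,s,t)$.
Switches preserve these sums. The next lemma says that a tame block depends on
them only up to a threshold.

\begin{lemma}\label{lem:sums}
If $\Phi$ is tame and the row and column sums of $M$ and $M'$ agree up to
$|E|^2K$, then $\Phi(M)=\Phi(M')$.
\end{lemma}

Put $N=|E|^2K+1$. An element $d\neq a$ has \emph{kind} $(u,s)$ for $a$ if its
node type is $u$ and $\tp(a,d)=s$. The \emph{color} of $a$ consists of its node
type and the function $\sigma:U\times E\to\{0,\ldots,N\}$ that counts the
elements of each kind for $a$, truncated at $N$.

\begin{theorem}[Two-Variable Elimination]\label{thm:tame}
The following are equivalent for a block $\Phi(x,y)$.
\begin{enumerate}
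\item $\Phi$ is tame.
\item The truth value of $\Phi$ at $(a,b)$ is a function of the kernel of
$(a,b)$ and the colors of $a$ and $b$, the same function in all structures.
\item $\Phi$ is equivalent to a formula of $C^2$ of quantifier depth at most one.
\end{enumerate}
Tameness is decidable in doubly exponential time, and the formula in 3 is
computable.
\end{theorem}

Copies and boolean combinations of tame blocks are therefore tame. There is
also a syntactic sufficient condition. Call $P$ \emph{fixed} in a block if all
spatial connectives of the block have $R_P=\{000,111\}$.

\begin{proposition}\label{prop:syntax}
A two-variable block is tame if, in each quantified subformula with $y$ free,
all atoms of the form $A(z)$ or $f(z,z)$ have fixed predicates.
\end{proposition}

This yields two simple repairs of the logic of \cite{KR}. One is to allow
only one free variable in each spatial conjunction, as in a record or inverse
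record of a single object. The other is to keep two free variables, split only
the binary predicates, and omit atoms $f(z,z)$ from the operands.

\section{A Dichotomy for Local Blocks}
\label{sec:dich}

A block that is not tame might still be definable in $C^2$ at a greater
depth, or might give a decidable proper extension of $C^2$. We now exclude
both possibilities for the blocks that describe neighborhoods of objects.

\begin{definition}[Local Block]
A block is \emph{local} if, in every finite structure, its truth value at
$(a,b)$ is unchanged by deleting an element $d\notin\{a,b\}$ with
$\tp(a,d)=\tp(b,d)=0$.
\end{definition}

\begin{example}\label{ex:guarded}
Call a block \emph{guarded} if its only spatial connective is $\spand$ and, in
each subformula $\exists^{\geq k}z.\,\theta$, the formula $\theta$ implies that
$z$ has an edge to or from $x$ or $y$. Guarded blocks are local, by induction.
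The deleted element satisfies no $\theta$, it remains non-adjacent in both
parts of a split, and splits can be restricted to or extended from the smaller
structure. The fields, slots, records and inverse records of \cite{KR} are
guarded, and so is $\Sep_{f,g}$.
\end{example}

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\cals$ be a set of local blocks. If all its members are tame, then
$C^2[\cals]$ translates effectively into $C^2$, so its satisfiability and
finite satisfiability problems are decidable. Otherwise both problems are
undecidable.
\end{theorem}

\paragraph{Sketch of the construction.}
A local block that is not tame can tell, against some fixed finite background,
whether $x$ and $y$ point to one common object or to two different objects. A
sentence of $C^2$ can supply that background to many pairs at once. Six copies
of the block then close all the squares of a grid.

It follows that a local block definable in $C^2$ at any quantifier depth is
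already definable at depth one.

\section{The Complexity of Tame Blocks}
\label{sec:compl}

\begin{theorem}\label{thm:compl}
Satisfiability and finite satisfiability for $C^2$ with all tame blocks are
\NNEXP-complete. Hardness holds for sentences
$G\land\forall x.\,\lnot(F(x)\spand\true)$, where $G$ and $F$ are in $C^2$, $F$
is guarded and has depth one, and all counts are at most two.
\end{theorem}

By the nondeterministic time hierarchy theorem, even these sentences have no
polynomial-time translation into $C^2$ that preserves satisfiability.

\paragraph{The upper bound.}
Eliminating a tame block gives a formula of doubly exponential size. Applying
the bound for $C^2$ to that formula would cost a third exponential. We instead
turn the input into a table. A \emph{table} lists \emph{allowed} colors $\pi$
and \emph{allowed} triples $(\pi,s,\pi')$, the latter closed under reversal to
$(\pi',\bar s,\pi)$. A structure \emph{obeys} the table if every element has an
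allowed color, and the colors and edge type of every pair of distinct elements
form an allowed triple.

\begin{lemma}\label{lem:table}
Let $W=N|U||E|$. Whether some structure obeys a given table, and whether some
finite structure does, can be decided in nondeterministic time
$2^{\mathrm{poly}(W)}$.
\end{lemma}

\paragraph{The lower bound.}
Label each edge leaving $x$ with an address and a bit. One negated spatial
conjunction says that two such edges never carry the same address and
different bits. Each object then owns a string of exponential length, and a
pair of objects can exhibit a position at which their strings differ. If
there are as many objects as strings and all strings differ, then every string
occurs. The strings can thus serve as coordinates in a doubly exponential
torus.

\section{Further Remarks}
\label{sec:remarks}

\subsection{Positive Occurrences}

The negation in Theorem~\ref{thm:compl} is needed. Kuncak and Rinard
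\cite[Section~8.2]{KR} remove an outermost $\spand$ by naming the two parts
with new predicates. With one free variable, their idea also works under
quantifiers.

\begin{proposition}\label{prop:pos}
Consider sentences of $C^2$ with blocks that each have at most one free
variable, in which every spatial connective lies under an even number of
negations. Their satisfiability and finite satisfiability problems are
\NEXP-complete.
\end{proposition}

\begin{proof}
We reduce to $C^2$ in polynomial time. Let $\Phi(x)$ be a maximal subformula
whose main connective is spatial. It occurs positively. After moving negations
inward, it is a tree of conjunctions, disjunctions and spatial connectives
whose leaves are in $C^2$.

For each node $\nu$ and each atom $\alpha$ among $A(z)$, $f(z,z)$, $f(x,z)$,
$f(z,x)$, introduce a binary predicate $\alpha_\nu(x,z)$. It records the value
of $\alpha$ in the structure used at $\nu$ when evaluating $\Phi$ at $x$. Add
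universal axioms saying that the three predicates for $f$ agree when $z=x$,
that the root has the actual values, that conjunctions and disjunctions pass
their values to their children, and that the values at a spatial connective
and its children lie in the appropriate $R_P$.

Obtain $\Phi^\flat$ by using the new predicates in the leaves, reading $A(x)$
and $f(x,x)$ at $z=x$, and replacing spatial connectives by $\land$. For each
value of $x$, totality extends the recorded values to whole structures related
as the connectives require. The axioms therefore imply
$\Phi^\flat\Rightarrow\Phi$. Conversely, expand any structure by recording
witnessing structures for each $x$ that satisfies $\Phi$, and arbitrary
admissible ones elsewhere. The expansion satisfies the axioms and
$\Phi\Rightarrow\Phi^\flat$. As $\Phi$ occurs positively, we may replace it by
$\Phi^\flat$.
\end{proof}

\subsection{Blocks That Are Not Local}

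Theorems~\ref{thm:tame} and~\ref{thm:compl} do not assume locality, but
Theorem~\ref{thm:dich} needs it. The block
$\Sep_{f,g}\land\lnot\exists^{\geq5}z.\,z=z$ is not tame. Adding it to $C^2$
nevertheless preserves decidability: small structures can be searched
exhaustively, and on the others the block is false. We do not classify the
decidability of blocks that are neither local nor tame.

\section{Further Related Work}
\label{sec:related}

The closest work is \cite{KR,KRsol}. The undecidability proof at depth two in
\cite[Proposition~6]{KRsol} represents first-order variables by singleton
sets. Example~\ref{ex:sep} also uses a unary predicate to compare witnesses,
but needs no nested quantifiers.

Demri and Deters \cite{DD} prove undecidability for a two-variable separation
logic with spatial implication. Bednarczyk, Demri, Fervari and Mansutti
\cite{BDFM} study modal logics with composition operators on finite forests,
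translate them into graded modal logic, and determine their complexity. The
matching of partitions in the proof of Theorem~\ref{thm:elim} is a standard
argument for logics of this kind. Switches are the familiar basic moves on
two-way contingency tables \cite{DS}.

Lemma~\ref{lem:table} adapts Pratt-Hartmann's method of star types, colorings
and integer programming \cite{PH05,PH10}; see \cite{BLT} for a recent
treatment. We include a proof because we need a bound in terms of $W$ and not
of formula length. Doubly exponential tilings are used for lower bounds in
description logics by Kazakov \cite{Kaz} and by Glimm and Kazakov \cite{GlK}.
We use the same tiling problem, and our use of an exponentially deep tree is
inspired by their constructions.

Other work strengthens the arithmetic of $C^2$. Ultimately periodic counting
preserves decidability \cite{BKT}, whereas percentage quantifiers do not
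\cite{BOPT}. Blocks count only up to a threshold, and their undecidability
comes from comparing the neighbors of two objects.

\section{Conclusions}
\label{sec:concl}

Restricting spatial conjunction to quantifier depth one does not keep $C^2$
decidable. Invariance under switches does, and for local blocks, with renaming
allowed, it is also necessary. The resulting logic contains the records of
single objects from \cite{KR} and admits spatial implication and second-order
quantification in their descriptions. It has the expressive power of $C^2$,
and its satisfiability problem is exactly one exponential harder.

\appendix

\section{Appendix: Correctness of Elimination}

\paragraph{Theorem~\ref{thm:elim}.}
A block is invariant under $kT^{2h}$-equivalence, and is effectively
equivalent to a disjunction of counting stars of that threshold.

\begin{proof}
We use the following observation, for $J\geq1$. If $|X|$ and $|X'|$ agree up
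to $qJ$, then every partition of $X$ into $q$ possibly empty parts is matched
by a partition of $X'$ whose part sizes agree with it up to $J$. This is clear
if $|X|=|X'|$. Otherwise some part of $X$ has at least $J$ elements. For each
other part $Y$ take $\min(|Y|,J)$ elements of $X'$. At least $J$ elements
remain for the large part.

We prove invariance by induction on the block. Atoms and boolean connectives
are immediate. For $\exists^{\geq k}z.\,\theta$, the kernel determines which
members of the distinguished tuple and which extension types satisfy $\theta$.
The numbers of witnesses therefore agree up to $k$.

Consider $F_1\circ_RF_2$, where both operands are invariant under
$J$-equivalence. Let $(e,\bar a)$ and $(e',\bar a')$ be $T^2J$-equivalent, and
let $e_1,e_2$ witness the formula in $e$. For each $\tau$, partition the
elements of extension type $\tau$ in $e$ into $T^2$ parts according to their
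extension types $(\tau_1,\tau_2)$ in $e_1$ and $e_2$. Match this partition on
the elements of type $\tau$ in $e'$.

Define $e'_1,e'_2$ as follows. On tuples from $\bar a'$, copy the values of
$e_1,e_2$. Give an element of the part $(\tau_1,\tau_2)$ these two extension
types. The corresponding part in $e$ is nonempty, so the assignment is
consistent with the equalities in $\bar a'$ and respects $R$. The remaining
tuples consist of two distinct elements outside $\bar a'$, and totality
provides values for them. Then $(e'_i,\bar a')$ is $J$-equivalent to
$(e_i,\bar a)$ for $i=1,2$. Hence the formula holds in $e'$.

The block is thus the disjunction of the counting stars of the classes on
which it holds. We find these classes by evaluating it on all structures with
at most $n+TK$ elements. Trying all choices at each connective evaluates
$\Phi$ on $m$ elements in time $2^{\mathrm{poly}(m,|\Phi|)}$.
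\end{proof}

\paragraph{Lemma~\ref{lem:sums}.}
A tame block has the same value on matrices $M,M'$ whose row and column sums
agree up to $|E|^2K$.

\begin{proof}
We may pass from $M$ to $M'$ one node type at a time. So assume that they
differ only at one $u$, and consider only the two $E\times E$ matrices for $u$.
Their totals agree up to $|E|^2K$.

Suppose that the totals are below $|E|^2K$. Then all row and column sums are
equal. Realize both matrices on the same elements, with the same edge types
from $a$. The edge types from $b$ then differ by a permutation of the elements
of node type $u$. This permutation is a product of transpositions, each of
which is a switch.

Otherwise each matrix has a \emph{large} entry, meaning one that is at least
$K$. We \emph{center} a matrix at a large entry $(s_0,t_0)$ in two steps. First
increase that entry by the total of the matrix. This preserves $\Phi$ by
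Theorem~\ref{thm:elim}. Then switch each element at a position $(s,t)$ with
$s\neq s_0$ and $t\neq t_0$ with an element at $(s_0,t_0)$, which moves the two
elements to $(s,t_0)$ and $(s_0,t)$. This preserves $\Phi$ by tameness.

In the result, $(s_0,t_0)$ is large. For $s\neq s_0$ the entry $(s,t_0)$ is the
sum of row $s$, and for $t\neq t_0$ the entry $(s_0,t)$ is the sum of column
$t$. All other entries are zero. Thus centering preserves the row and column
sums up to $K$, and these truncated sums, together with $(s_0,t_0)$, determine
all entries of the result up to $K$.

Let $(s_0,t_0)$ be large in $M$ and $(s_1,t_1)$ large in $M'$. Row $s_1$ and
column $t_1$ have sums at least $K$ in $M'$, hence also in $M$. Center $M$ at
$(s_0,t_0)$. Now $(s_1,t_0)$ is large, so center there. Now $(s_1,t_1)$ is
large, so center there. The entries of the result agree up to $K$ with those
of $M'$ centered at $(s_1,t_1)$. Theorem~\ref{thm:elim} gives
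$\Phi(M)=\Phi(M')$.
\end{proof}

\paragraph{Theorem~\ref{thm:tame}.}
A block is tame iff kernels and colors determine it iff it is equivalent to a
depth-one formula of $C^2$. The formula is computable, and tameness is
decidable in doubly exponential time.

\begin{proof}
$1\Rightarrow2$. If $a=b$, the color determines the $K$-equivalence class,
since $N\geq K$. Let $a\neq b$. The row sum at $(u,s)$ is the number of
elements of kind $(u,s)$ for $a$, less one if $b$ has that kind. The kernel and
the color of $a$ therefore determine it up to $N-1=|E|^2K$. Column sums are
symmetric. For finite structures, Lemma~\ref{lem:sums} applies. In an infinite
structure, first keep only $N$ elements of each extension type that has more.
This changes neither the two colors nor the value of $\Phi$.

$2\Rightarrow3$. Each color is defined by a depth-one formula of $C^2$. Take
the disjunction over the combinations of a kernel and two colors at which
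$\Phi$ holds. Each realizable combination is realized with at most $TN+2$
elements, so the disjunction is computable.

$3\Rightarrow1$. The formula is a boolean combination of atoms and of formulas
$\exists^{\geq k}z.\,\theta(x,z)$ and $\exists^{\geq k}z.\,\theta(y,z)$. A
switch does not affect the first two sorts. In the third it only exchanges the
truth values of $\theta(b,d)$ and $\theta(b,d')$.

Finally, suppose that a switch of $d,d'$ changes the value of $\Phi$. Among
the elements other than $a,b,d,d'$, keep only $K$ of each extension type that
has more. This preserves the values before and after the switch. It therefore
suffices to inspect structures with at most $TK+4$ elements, which takes
doubly exponential time.
\end{proof}

\paragraph{Proposition~\ref{prop:syntax}.}
A two-variable block is tame if the atoms $A(z)$ and $f(z,z)$ in its
quantified subformulas with $y$ free have fixed predicates.

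\begin{proof}
Let $a\neq b$, and let $d,d'\notin\{a,b\}$ agree on the atoms $A(z)$ and
$f(z,z)$ with fixed predicates. We show by induction that exchanging
$\tp(b,d)$ and $\tp(b,d')$ preserves every subblock. Atoms in $x,y$ and
quantified subformulas without free $y$ do not read the changed tuples. In a
quantified subformula with $y$ free, the contributions of $d$ and $d'$ are
exchanged. Boolean connectives are immediate.

If $e_1,e_2$ witness a spatial connective, perform the same exchange in both.
The exchange permutes tuples, so the conditions $R_P$ still hold. Fixed
predicates have the same values in $e,e_1,e_2$, so the induction hypothesis
applies. The converse direction follows because the exchange is its own
inverse.
\end{proof}

\section{Appendix: Proof of the Dichotomy}

\paragraph{Theorem~\ref{thm:dich}.}
For a set $\cals$ of local blocks, $C^2[\cals]$ translates into $C^2$ if all
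members are tame, and is undecidable otherwise.

\begin{proof}
The first part follows from Theorem~\ref{thm:tame}. Suppose that $\Phi\in\cals$
is not tame, and fix a kernel at which a switch changes its value.

\emph{A test for aliasing.} Write $[u,s,t]$ for the matrix of a single element
of type $(u,s,t)$. There are $M,u,s,t$ such that
\begin{equation}\label{eq:alias}
 \Phi(M+[u,s,t])\ \neq\ \Phi(M+[u,s,0]+[u,0,t]).
\end{equation}
For otherwise we would always have
\begin{align*}
 \Phi(M+[u,s,t]+[u,s',t'])
 &=\Phi(M+[u,s,0]+[u,0,t]+[u,s',0]+[u,0,t'])\\
 &=\Phi(M+[u,s,t']+[u,s',t]),
\end{align*}
and no switch would change the value. Negating $\Phi$ if necessary, assume
that the left side of (\ref{eq:alias}) is true. Write
$M=\sum_{j=1}^m[u_j,s_j,t_j]$. Let the kernel prescribe the node types
$u_x,u_y$ and the edge type $s_*$.

\emph{The sentence.} Given a domino system, take $\Tile$ together with $C^2$
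axioms stating the following, with $i$ taken modulo 3.
\begin{itemize}
\item Unary predicates partition the domain into nonempty sets $S_0,S_1,S_2$
and singletons $\{c_1\},\ldots,\{c_m\}$.
\item Each of $h$ and $v$ is a union of bijections $S_i\to S_{i+1}$, and $g$ is
a union of functions $S_i\to S_{i+2}$, one for each $i$.
\end{itemize}
For each $i$ and each $(q,r)\in\{(h,v),(v,h)\}$, take a copy $\Phi_{i,q}$ of
$\Phi$ over a fresh language. Prescribe the types in that language as follows.
The node type is $u_x$ on $S_i$, $u_y$ on $S_{i+1}$, $u$ on $S_{i+2}$, and $u_j$
at $c_j$. For $a\in S_i$ and $b\in S_{i+1}$,
\begin{gather*}
 \tp(a,q(a))=s_*,\qquad \tp(a,g(a))=s,\qquad \tp(a,c_j)=s_j,\\
 \tp(b,r(b))=t,\qquad \tp(b,c_j)=t_j.
\end{gather*}
Reversed pairs have the reversed types, and all other pairs of distinct
elements have type $0$. The five clauses concern different pairs of parts, so
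they do not conflict. They amount to quantifier-free two-variable definitions
of the fresh predicates. Add these definitions and the six axioms
\begin{equation}\label{eq:square}
 \forall x\forall y.\ S_i(x)\land q(x,y)\Rightarrow\Phi_{i,q}(x,y).
\end{equation}

\emph{Correctness.} Let $a\in S_i$ and $b=q(a)$. In the language of
$\Phi_{i,q}$, the pair $(a,b)$ has the chosen kernel. Apart from $a$ and $b$,
only $c_1,\ldots,c_m$, $g(a)$ and $r(b)$ can be adjacent to $a$ or $b$. We may
delete all other elements: Theorem~\ref{thm:elim} reduces them to finitely
many, and locality removes the rest. The remaining matrix is $M+[u,s,t]$ if
$g(a)=r(b)$, and $M+[u,s,0]+[u,0,t]$ otherwise. So $\Phi_{i,q}(a,b)$ holds iff
$g(a)=r(q(a))$.

The axioms (\ref{eq:square}) therefore say exactly that $vh=g=hv$ on
$S_0\cup S_1\cup S_2$. In a model, $h$ and $v$ are commuting permutations of
this set. They give a tiling of $\mathbb Z^2$, and of a torus if the model is
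finite.

Conversely, start from a tiled plane or torus. In the latter case repeat the
tiling so that both sides are divisible by 3. Put $(X,Y)$ into $S_{X+Y}$, and
let $h,v,g$ be the translations by $(1,0),(0,1),(1,1)$. Add $c_1,\ldots,c_m$
with arbitrary tiles, and interpret the fresh predicates by their definitions.
The result is a model, finite in the case of a torus.
\end{proof}

\section{Appendix: Proofs of the Complexity Bounds}

\paragraph{Lemma~\ref{lem:table}.}
The existence of a structure, or of a finite structure, that obeys a table can
be decided in nondeterministic time $2^{\mathrm{poly}(W)}$.

\begin{proof}
Put $q=2(W+W^2)+1$. A \emph{class} $\rho$ consists of an allowed color
$\pi_\rho=(u_\rho,\sigma_\rho)$, a label in $\{1,\ldots,q\}$, and a set of such
labels. A \emph{profile} consists of a class and a multiset of at most $W$
\emph{entries} $(\rho',s)$, with $\rho'$ a class and $s\in E$. We call
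$(\rho',s)$ an entry \emph{for} $\rho'$. There are at most $|U|2^W$ colors,
hence $2^{\mathrm{poly}(W)}$ classes and profiles. An edge type $s$ is
\emph{neutral} for $(\rho,\rho')$ if $(\pi_\rho,s,\pi_{\rho'})$ is allowed and
\[
 \sigma_\rho(u_{\rho'},s)=\sigma_{\rho'}(u_\rho,\bar s)=N.
\]

Consider a nonempty set $\calp$ of profiles, each with a multiplicity in
$\{1,2,\ldots,\infty\}$. Let $n_\rho$ be the total multiplicity of the profiles
of class $\rho$. Write $\rho\to\rho'$ if some member of $\calp$ of class $\rho$
has an entry for $\rho'$. We call this data a \emph{certificate} if the
following conditions hold, where profiles range over $\calp$.
\begin{enumerate}
\item[(a)] In a profile of class $\rho$, each entry $(\rho',s)$ has
$\rho'\neq\rho$, and $(\pi_\rho,s,\pi_{\rho'})$ is allowed. For each $(u,s)$,
exactly $\sigma_\rho(u,s)$ entries have the form $(\rho',s)$ with $u_{\rho'}=u$.
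\item[(b)] If $\rho\to\rho'$ and $\rho'\to\rho$, each profile of class $\rho$
has at most one entry for $\rho'$. Moreover, for each $s$, the profiles of
class $\rho$ with entry $(\rho',s)$ have the same total multiplicity as the
profiles of class $\rho'$ with entry $(\rho,\bar s)$.
\item[(c)] If $\rho\to\rho'$ but not $\rho'\to\rho$, each profile of class
$\rho$ has at most $n_{\rho'}$ entries for $\rho'$, and each such entry
$(\rho',s)$ satisfies $\sigma_{\rho'}(u_\rho,\bar s)=N$.
\item[(d)] Suppose that $n_\rho,n_{\rho'}>0$ and that $(\rho,\rho')$ has no
neutral type. Then either $\rho=\rho'$ and $n_\rho=1$, or, possibly after
exchanging the two classes, each profile of class $\rho$ has exactly
$n_{\rho'}$ entries for $\rho'$.
\end{enumerate}
We show that certificates exist exactly when obeying structures do, with
finite multiplicities corresponding to finite structures.

\emph{From a structure to a certificate.} Obeying a table is a first-order
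property, so we may assume that the structure is countable. For each element
$a$, with counting function $\sigma$, choose exactly $\sigma(u,s)$ elements of
each kind $(u,s)$ for $a$. Call them the \emph{witnesses} of $a$. There are at
most $W$ of them. If $d\neq a$ is not a witness of $a$, then $\sigma$ has value
$N$ at the kind of $d$.

Join $a$ to every other element reachable from it in one or two witness steps.
A subgraph of this graph on $m$ vertices has at most $(W+W^2)m$ edges, and so
has a vertex of degree less than $q$. By induction, and by compactness in the
infinite case, we can label the elements by $1,\ldots,q$ so that joined
elements have different labels. The class of $a$ consists of its color, its
label, and the set of labels of its witnesses. Its profile has one entry for
each witness $d$, giving the class of $d$ and $\tp(a,d)$. The multiplicity of a
profile is the number of elements that have it.

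Condition (a) is immediate. For (b), suppose that $\rho\to\rho'\to\rho$, and
let $a$ of class $\rho$ have a witness $b$ of class $\rho'$. Some element of
class $\rho'$ has a witness with the label of $a$. By the definition of classes,
so does $b$. Any such witness of $b$ is two steps from $a$ and has the same
label, so it equals $a$. Thus $a$ is a witness of $b$, and is the only one in
class $\rho$. By symmetry, the witness relation between the two classes is a
partial matching of mutual witnesses. This gives (b).

In (c), the witnesses of an element are distinct, and that element is not a
witness of any of them. This gives both assertions.

For (d), note that if neither of two distinct elements is a witness of the
other, then their edge type is neutral. Without a neutral type, one member of
every pair is therefore a witness of the other. If $\rho=\rho'$, this forces
$n_\rho=1$. If $\rho\neq\rho'$, the witness pairs are either all mutual or all
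in one direction. In both cases every element of one class has the whole
other class among its witnesses.

\emph{From a certificate to a structure.} For each profile create as many
elements as its multiplicity, countably many for $\infty$. Give an element of
class $\rho$ the node type $u_\rho$. We assign edge types in three steps, always
giving the reversed pair the reversed type.

For classes as in (b) and each $s$, choose a bijection from the elements of
class $\rho$ with entry $(\rho',s)$ to those of class $\rho'$ with entry
$(\rho,\bar s)$, and give the matched pairs type $s$. Do this once for each
unordered pair of classes. For classes as in (c), let each element of class
$\rho$ choose distinct elements of class $\rho'$ for its entries for $\rho'$,
and give these pairs the types in the entries. No pair has been assigned
twice. By (d), every remaining pair of distinct elements has a neutral type,
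and we assign it one.

All triples used are allowed. By (a), the entries of an element of class
$\rho$ provide exactly $\sigma_\rho(u,s)$ elements of each kind $(u,s)$. By (c)
and neutrality, every further element has a kind at which $\sigma_\rho$ is $N$.
So the element has color $\pi_\rho$, and the structure obeys the table.

\emph{Finding a certificate.} Guess $\calp$ and which multiplicities are
infinite, allowing none in the finite case. Guess also the alternatives in
(d). The conditions without multiplicities can now be checked directly, and so
can the equations and inequalities that contain an infinite term. What remains
is a linear system of size $2^{\mathrm{poly}(W)}$ over the positive integers.
Solvability of such systems is in NP \cite{Pap}.
\end{proof}

\paragraph{Theorem~\ref{thm:compl}.}
Satisfiability and finite satisfiability for $C^2$ with tame blocks are
\NNEXP-complete, and are hard already for
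$G\land\forall x.\,\lnot(F(x)\spand\true)$.

\begin{proof}[Proof of the upper bound]
Replace each block $\Phi$ of the input by a fresh atom $B(x,y)$, and record the
equivalence $B(x,y)\Leftrightarrow\Phi$. Then repeatedly replace an innermost
formula $\exists^{\geq k}y.\,\theta$ by a fresh atom $P(x)$, recording the
equivalence of the two, and likewise with $x,y$ exchanged. Let $\Theta(x,y)$ be
the conjunction of the recorded equivalences and the remaining quantifier-free
formula. It is a tame block of polynomial size, and
$\forall x\forall y.\,\Theta$ has models on the same domains as the input. For
$\Theta$ and its language, the numbers $T$, $N$ and $W$ are at most
exponential in a polynomial in the input length.

Allow a color if, in some structure, an element $a$ of that color satisfies
$\Theta(a,a)$. Allow a triple if, in some structure, it is realized by a pair
$a\neq b$ that satisfies $\Theta(a,b)\land\Theta(b,a)$. As in the proof of
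Theorem~\ref{thm:tame}, structures with at most $TN+2$ elements suffice. We can
therefore compute this table in doubly exponential time. By part 2 of that
theorem, a structure obeys the table iff it satisfies
$\forall x\forall y.\,\Theta$. Now apply Lemma~\ref{lem:table}.
\end{proof}

\begin{proof}[Proof of the lower bound]
There is a domino system for which the following problem is \NNEXP-hard
\cite[Theorem~6.1.2]{BGG}; see also \cite{Kaz}. Given tiles
$\delta_0,\ldots,\delta_{n-1}$, can the torus of side $2^m$, where $m=2^n$, be
tiled with $\delta_i$ at position $(i,0)$ for all $i<n$?

\emph{Tests.} Identify a position with a string $w$ of $2m$ bits, indexed by
addresses of $n+1$ bits. A \emph{test} is a propositional formula $t$ in two
addresses and four further bits. A pair $(w,w')$ \emph{passes} $t$ if
\[
 t(\alpha,\beta,w[\alpha],w[\beta],w'[\alpha],w'[\beta])
\]
holds for some addresses $\alpha,\beta$. Each of the following properties is
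equivalent to passing a test of size polynomial in $n$:
\begin{center}
\begin{tabular}{ll}
$t_{\neq}$: & $w\neq w'$;\\
$t_h$: & $w'$ is not the right neighbor of $w$;\\
$t_v$: & $w'$ is not the upper neighbor of $w$;\\
$t_i$, for $i<n$: & $w\neq(i,0)$.
\end{tabular}
\end{center}
For $t_{\neq}$ and $t_i$, one differing bit is a witness. For $t_h$ and $t_v$,
note that $X'=X+1$ modulo $2^m$ iff $X_0\neq X'_0$ and, for all $j<m-1$,
\[
 X_{j+1}\neq X'_{j+1}\ \Leftrightarrow\ (X_j=1\land X'_j=0).
\]
A violation of this condition, or a difference in the other coordinate, is
visible at two addresses.

\emph{Storing strings.} A \emph{slot} is a pair $(t,l)$, where $t$ is one of the
tests above and $l\in\{1,2,3,4\}$. For each slot $j$, each $i\in\{0,\ldots,n\}$
and each $c\in\{0,1\}$, take binary predicates $p_{j,c}$ and $g_{j,i,c}$. The
sentence $G$ requires that every ordered pair, including $(a,a)$, satisfies
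exactly one of $p_{j,0},p_{j,1}$ and exactly one of $g_{j,i,0},g_{j,i,1}$. Each
slot of each pair thus holds a bit and an address. Let $F(x)$ be the
disjunction, over all slots $j,j'$, of
\begin{multline*}
 (\exists^{=1}y.\,p_{j,0}(x,y))\ \land\ (\exists^{=1}y.\,p_{j',1}(x,y))\ \land\\
 \bigwedge_{i=0}^{n}\ \bigvee_{c\in\{0,1\}}
 \bigl((\exists y.\,p_{j,0}(x,y)\land g_{j,i,c}(x,y))\land
       (\exists y.\,p_{j',1}(x,y)\land g_{j',i,c}(x,y))\bigr),
\end{multline*}
and put $\Clash\equiv F\spand\true$. This block is guarded, and it is tame by
Proposition~\ref{prop:syntax}.

We claim that $\Clash(a)$ holds iff a slot $j$ of some pair $(a,b)$ and a slot
$j'$ of some pair $(a,b')$ hold the same address, with bits $0$ and $1$
respectively. Given such slots, form the first part of the split from
$p_{j,0}(a,b)$, $p_{j',1}(a,b')$ and all tuples of the predicates $g$.
Conversely, if the first part satisfies a disjunct of $F$, its first two
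conjuncts single out $b$ and $b'$. The last conjunct shows that the two
addresses agree in every bit, since all tuples of the part belong to the
original structure.

Hence $\forall x.\,\lnot\Clash(x)$ holds iff each element $a$ has a string
$w_a$ such that every slot of every pair $(a,b)$ holds an address $\alpha$
together with the bit $w_a[\alpha]$. Bits at unused addresses can be chosen
arbitrarily.

Let $\Pass_t(x,y)$ be the quantifier-free formula stating the following. Slot
$(t,1)$ of $(x,y)$ and slot $(t,3)$ of $(y,x)$ hold the same address $\alpha$.
Slot $(t,2)$ of $(x,y)$ and slot $(t,4)$ of $(y,x)$ hold the same address
$\beta$. Finally, $t$ is true of $\alpha$, $\beta$ and the bits in these slots,
taken in the order $1,2,3,4$. If $\Pass_t(a,b)$ holds, then $(w_a,w_b)$ passes
$t$.

\emph{The remaining conjuncts of $G$.} Use $n+2$ unary predicates to give each
element a level in $\{0,\ldots,2m\}$, and take a binary predicate $r$. Require
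that some element has level $0$, that $r$-edges increase the level by one, that
each element of level below $2m$ has at least two $r$-successors, and that each
element has at most one $r$-predecessor. Call the elements of level $2m$
\emph{cells}. There are at least $2^{2m}$ of them. Require that each cell carry
exactly one tile, and that for all cells $x,y$:
\begin{enumerate}
\item $x=y$ or $\Pass_{t_{\neq}}(x,y)$;
\item $\Pass_{t_h}(x,y)$, or the tiles of $x$ and $y$ match horizontally;
\item $\Pass_{t_v}(x,y)$, or the tiles of $x$ and $y$ match vertically;
\item for each $i<n$, $\Pass_{t_i}(x,x)$ or $x$ carries $\delta_i$.
\end{enumerate}
The sentence $G\land\forall x.\,\lnot\Clash(x)$ can be written in time
polynomial in $n$, with all counts at most two.

\emph{Correctness.} In any model, condition 1 makes $a\mapsto w_a$ injective on
cells. There are at least $2^{2m}$ cells and exactly $2^{2m}$ strings, so this
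map is a bijection onto the torus. If $w_b$ is the right neighbor of $w_a$, then
$\Pass_{t_h}(a,b)$ fails, and the tiles match by condition 2. Conditions 3 and 4
give the vertical and initial constraints in the same way.

Conversely, suppose that a tiling is given. Take a full binary tree of depth
$2m$. Assign the strings bijectively to its leaves and arbitrarily to the other
nodes, and give each leaf the tile at its position. For each test $t$ and each
ordered pair $(a,b)$, choose addresses $\alpha,\beta$ witnessing that
$(w_a,w_b)$ passes $t$, or arbitrary addresses if it does not. Fill the slots
$(t,1),(t,2)$ of $(a,b)$ with these addresses and the corresponding bits of
$w_a$. Fill the slots $(t,3),(t,4)$ of $(b,a)$ with the same addresses and the
corresponding bits of $w_b$. Every slot is filled exactly once, there is no
clash, and $\Pass_t(a,b)$ holds whenever $(w_a,w_b)$ passes $t$. Conditions 1--4
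follow, and we have a finite model. The reduction therefore applies to both
satisfiability problems.
\end{proof}

\end{document}
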